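# Matching Label Co-occurrence for Free: Two Sharp Thresholds for the GLaS Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

The GLaS regularizer of Guo et al. fits the inner product of two label embeddings to a mean of the labels' two conditional frequencies. Their experiments use the arithmetic mean and their theory uses the geometric mean. We ask how much classification margin survives when the regularizer is minimized, and which mean preserves it. Among the power means there are two sharp thresholds. Above the geometric mean, every minimizer in every dimension can have zero margin on every example. At the geometric mean, the margin can be doubly exponentially small in the number $s$ of labels per example, and this rate is tight. Between the geometric and harmonic means, the worst-case cost of reproducing the labels is a superlinear power of $s$, which we determine. At the harmonic mean and below, matching co-occurrence is free: on every dataset, the input embeddings need no more mean squared norm than with orthogonal labels. This guarantee persists in dimension logarithmic in the number of labels.

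## 1 Introduction

An embedding-based classifier scores label $y$ on input $\mathbf x$ by $\phi(\mathbf x)^\top\mathbf v_y$. Guo et al. [1] proved two existence theorems for such classifiers. The first uses nearly orthogonal label embeddings, and its margin depends on the number $s$ of labels per example. The second supports their GLaS regularizer. It uses label embeddings that encode co-occurrence, and its margin is of order $1/\sqrt a$, where $a$ is the number of examples carrying the most frequent label.

In extreme classification $s$ is small, while $a$ can be a constant fraction of the training set. The two theorems therefore leave open whether encoding co-occurrence must cost margin. We show that the answer depends on a choice that looks minor: how the two conditional frequencies of a pair of labels are averaged.

**Contributions.** We analyze the power mean of each order $r$, including the arithmetic ($r=1$), geometric ($r=0$) and harmonic ($r=-1$) means.

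1. For $r>0$, minimizing the regularizer can force two mutually exclusive labels to share an embedding. For $r=0$, the worst-case mean inverse squared margin is $a^{1-\Theta(2^{-s})}$, up to a factor polynomial in $s$.

2. For $r\le-1$, the regularizer costs nothing relative to orthogonal embeddings, and it strictly helps under the ridge-regularized square loss. The harmonic mean is the largest function of the two frequencies that costs nothing. For $-1<r<0$, the worst-case cost rises from $s$ to $\Theta(s^{1/|r|})$.

3. For $K$ labels, the harmonic guarantee holds with perfect accuracy and co-occurrence error $\epsilon$ in dimension $O((s\log(1/\epsilon)+\epsilon^{-2})\log K)$.

### 1.1 Related Work

The relevant work falls into three groups.

**Dimension and margin.** Random projection turns large-margin embeddings into low-dimensional ones [2]. Following Weller et al. [3], Bangachev et al. [4] showed that $O(s\log K)$ dimensions suffice for margin $\Omega(1/\sqrt s)$ on all label sets of size $s$, and that $\Omega(s\log(K/s))$ are necessary. In these results the label embeddings are unconstrained. Work on multi-label neural collapse [5, 6] studies the geometry selected by a classification loss. In our setting the regularizer prescribes the geometry, and the only earlier margin guarantee we know is [1, Theorem B.1].

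**Similarity coefficients.** The arithmetic, geometric and harmonic targets are the classical Kulczyński, Ochiai and Dice coefficients. Positive semidefiniteness has been studied for such coefficients [7] and for matrices of means [8]. It says whether a target can be realized, but does not bound the resulting margin. Recent work also uses a GLaS-type loss with the Jaccard coefficient [9].

**Matrix and approximation inequalities.** We use Fiedler's inequality [10], the row reweighting lemma of Cohen et al. [11], and a restricted eigenvalue bound [12]. Our harmonic identity extends the classical formula for the entry sum of an inverse Cauchy matrix (see [13]). The monotonicity step in Lemma D.1 is modeled on comparison theorems for exponential sums, surveyed in [14].

## 2 Discussion on Co-occurrence Targets

Let $Y\in\{0,1\}^{n\times K}$ be the training label matrix, with $K\ge2$. Example $\mathbf x$ has label vector $\mathbf y(\mathbf x)$ and label set $L_{\mathbf x}$, where $1\le|L_{\mathbf x}|\le s\le K$. Put $A=Y^\top Y$ and $Z=\operatorname{diag}(A)$. Label $y$ has frequency $a_y=A_{yy}\ge1$. We write $a=\max_y a_y$, and $\bar s=\operatorname{tr}Z/n$ for the average number of labels per example. The symbol $\mathbb E$ denotes an average over training examples.

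The conditional frequencies are $F(y|y')=A_{yy'}/a_{y'}$. Define

$$(U_r)_{yy'}=\Big(\frac{F(y|y')^r+F(y'|y)^r}{2}\Big)^{1/r},\qquad \ell_r(\mathbf V)=\frac1{K^2}\|\mathbf V^\top\mathbf V-U_r\|_F^2 .$$

Entries with $A_{yy'}=0$ are zero, and $r=0$ and $r=-\infty$ are defined by limits. Throughout, $\mathbf V\in\mathbb R^{d\times K}$ has unit columns $\mathbf v_y$. The GLaS regularizer is $\ell_1$. The spread-out regularizer discussed in [1] has target $I$.

**Realizable targets.** For $\beta>0$, the kernel

$$k_\beta(t,t')=\Big(\frac{t+t'}2\Big)^{-\beta}=\frac{2^\beta}{\Gamma(\beta)}\int_0^\infty e^{-tu}e^{-t'u}u^{\beta-1}\,du \tag{1}$$

is positive definite on distinct positive points. For $-\infty<r<0$,

$$(U_r)_{yy'}=A_{yy'}\,k_\alpha(t_y,t_{y'}),\qquad \alpha=1/|r|,\quad t_y=a_y^{|r|}. \tag{2}$$

Also $U_0=Z^{-1/2}AZ^{-1/2}$. By the Schur product theorem and a limit, $U_r\succeq0$ for all $r\le0$. For these $r$ and $d\ge K$, the minimizers of $\ell_r$ are exactly the embeddings with Gram matrix $U_r$.

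**Margin and cost.** As in the theory of [1], the input embedding map is arbitrary. Define

$$\gamma(\mathbf x)=\max_{\|\phi\|\le1}\ \min_{y\in L_{\mathbf x},\,y'\notin L_{\mathbf x}}\phi^\top(\mathbf v_y-\mathbf v_{y'}),\qquad 
E(G)=\mathbb E\min\{\|\phi\|^2:\mathbf V^\top\phi=\mathbf y(\mathbf x)\},$$

where an empty minimum is $\infty$. Both depend only on $G=\mathbf V^\top\mathbf V$. The *margin* $\gamma$ asks for a correct ranking, while the *cost* $E$ asks for exact scores. Hence

$$\mathbb E\,\gamma(\mathbf x)^{-2}\le E(G).$$

For $\eta>0$ we also use the ridge-regularized square loss

$$E_\eta(G)=\mathbb E\min_\phi\Big(\|\phi\|^2+\tfrac1\eta\|\mathbf V^\top\phi-\mathbf y(\mathbf x)\|^2\Big)=\tfrac1n\operatorname{tr}\big((G+\eta I)^{-1}A\big).$$

It increases to $E(G)$ as $\eta\downarrow0$. Orthogonal labels give the baselines $E(I)=\bar s$ and $E_\eta(I)=\bar s/(1+\eta)$. All proofs are in the supplementary material.

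### 2.1 Validity of the Arithmetic Mean

Take two head labels and $N$ tail labels, with one example for each pair of a head and a tail. Then $s=2$, and the heads never co-occur.

**Theorem 2.1.** *Let $r>0$ and $N\ge81\cdot4^{1+1/r}$. On this dataset, in every dimension $d$, every global minimizer of $\ell_r$ gives the two heads the same embedding. Consequently $\gamma(\mathbf x)=0$ for every example.*

For GLaS itself, 1296 tail labels suffice. Each tail is attracted to both heads, and the combined attraction overcomes the penalty for merging them. Extra dimensions do not help.

### 2.2 Validity of the Geometric Mean

The geometric target is realizable, and the construction in [1, Theorem B.1] gives $\gamma(\mathbf x)^{-2}\le a$. One might hope that sparsity improves this substantially. It barely does.

**Theorem 2.2.** *Suppose $\mathbf V^\top\mathbf V=U_0$.*

1. *On every dataset and for every $\delta\in(0,1]$, all but a $\delta$ fraction of examples satisfy $\gamma(\mathbf x)^{-2}\le(32s^4/\delta)^{2^s}$. Moreover,*
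$$\mathbb E\,\gamma(\mathbf x)^{-2}\le64s^4\,a^{1-2^{-s}}.$$
2. *For every $s\ge3$, there are datasets with arbitrarily large $a$ and*
$$\mathbb E\,\gamma(\mathbf x)^{-2}\ge2^{-10}\,a^{1-4\cdot2^{-s}}.$$
3. *There are datasets with arbitrarily large $a$ and $s\le\log_2\log_2a+O(1)$ on which every example has $\gamma(\mathbf x)^2\le2/a$. On these datasets, any embedding whose Gram matrix is entrywise within $\epsilon$ of $U_0$ has $\gamma(\mathbf x)^2\le2/a+4\epsilon$ for every example.*

Thus the margin $1/\sqrt a$ is optimal within a factor $\sqrt2$, even on very sparse data. By items 1 and 3, the worst-case median of $1/\gamma$ is $2^{2^{(1+o(1))s}}$.

## 3 Regularizing with the Harmonic Mean

### 3.1 A Target with No Cost

The harmonic target has entries $2A_{yy'}/(a_y+a_{y'})$. It is computed from the same counts as GLaS.

**Theorem 3.1.** *Let $-\infty\le r\le-1$.*

1. *On every dataset, $E(U_r)\le\bar s$. Equality holds if $r=-1$ and $Y$ has linearly independent columns.*
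2. *For every $\eta>0$, $E_\eta(U_r)\le E_\eta(I)$. The inequality is strict whenever two labels co-occur.*
3. *Consider any target with unit diagonal whose other entries are a function $f$ of the two conditional frequencies. If it is realizable with cost at most $\bar s$ on every dataset, then $f$ lies between zero and the harmonic mean at every attainable pair of frequencies.*

No assumption is made on imbalance or dependence among the labels. The equality has a short explanation. The harmonic target $G$ solves the Lyapunov equation $ZG+GZ=2A$, so $\operatorname{tr}(G^{-1}A)=\operatorname{tr}Z$.

Averaging over examples is necessary. Two frequent labels that differ on a single example have nearly equal embeddings, so that example has small margin.

The theorem also applies to the Jaccard target. That matrix equals $\sum_{j\ge1}2^{-j}U_{-1}^{\circ j}\succeq U_{-1}/2$, where $\circ$ denotes entrywise products and powers. Its cost is therefore at most $2\bar s$.

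### 3.2 Between the Harmonic and Geometric Means

Write $B_\beta(m)=\binom{m-1+\beta}{m-1}$, which is asymptotic to $m^\beta/\Gamma(\beta+1)$.

**Theorem 3.2.** *Let $-1<r<0$, $\alpha=1/|r|$ and $s\ge2$.*

1. *On every dataset, $E(U_r)\le\bar s\,B_{\alpha-1}(s)\le\alpha B_\alpha(s)$.*
2. *The supremum of $E(U_r)$ over datasets is at least $(1-1/s)B_\alpha(s)$.*
3. *On every dataset and for every $\delta\in(0,1]$, all but a $\delta$ fraction of examples satisfy $\gamma(\mathbf x)^{-2}=O_r\big((\bar s/\delta)\log^{\alpha-1}(2s/\delta)\big)$.*

The two thresholds thus have different roles. The typical inverse squared margin becomes nearly linear in $s$ as soon as $r<0$. The cost of exact scores becomes linear only at $r=-1$.

### 3.3 Existence of Low-Dimensional Classifiers

**Theorem 3.3.** *Let $G\succeq0$ have unit diagonal and finite cost, and let $0<\epsilon\le\frac12$. There exist $\mathbf V\in\mathbb R^{d\times K}$ with unit columns and a vector $\phi_{\mathbf y}$ for every $\mathbf y\in\{0,1\}^K$ with at most $s$ ones, such that:*

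1. *$d=O\big((s\log(1/\epsilon)+\epsilon^{-2})\log K\big)$.*
2. *$|\mathbf v_y^\top\mathbf v_{y'}-G_{yy'}|\le\epsilon$ for all labels $y,y'$.*
3. *Each $\phi_{\mathbf y}$ scores its relevant labels at least $\frac23$ and all others at most $\frac13$, and $\|\phi_{\mathbf y}\|^2=O(s/\epsilon)$.*
4. *$\mathbb E\|\phi_{\mathbf y(\mathbf x)}\|^2\le E(G)$. For the harmonic target this is at most $\bar s$, for every $\epsilon$.*

Item 3 includes label sets absent from training. For constant $\epsilon$ and $K\ge3s^2$, the dimension has the optimal order by the lower bound of [4].

## 4 Comparison of the Targets

| Mean | Worst-case cost $E$ | Worst-case median of $\gamma^{-2}$ |
|---|---|---|
| $r>0$, including arithmetic | $\infty$ | $\infty$ |
| $r=0$, geometric | unbounded | $2^{2^{(1+o(1))s}}$ |
| $-1<r<0$ | $\Theta_r(s^{-1/r})$ | $O_r(s\log^{-1/r-1}s)$ |
| $r\le-1$, including harmonic | exactly $s$ | at most $2s$ |

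Table 1: Minimizers of $\ell_r$ in unrestricted dimension, for $s\ge3$.

The value $s$ in the last row is attained by the dataset of all $s$-subsets of $s+1$ labels. There all the means coincide and $Y$ is invertible.

**Comparison with previous work.** Theorem B.1 of [1] has co-occurrence error $\epsilon=1/(2\sqrt a)$ and dimension $O(a\log(Kn))$. It needs squared norm of order $a$ for a constant score gap. At the same error, Theorem 3.3 with the harmonic target needs mean squared norm at most $\bar s$. The change of target is essential. At this error, Theorem 2.2 forces squared norm $\Omega(\sqrt a)$ for the geometric target, on datasets with $s=O(\log\log a)$.

## 5 Conclusions

Label embeddings can encode co-occurrence without increasing the mean squared norm needed to classify. Among power means, this holds on every dataset exactly when the mean is harmonic or smaller. The arithmetic and geometric means can both fail severely.

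Our negative results are worst-case statements about embeddings that minimize the regularizer or closely fit its target. They do not contradict the gains reported in [1] at moderate regularization weights, and we have run no experiments. The constant in the exponent $1-\Theta(2^{-s})$ remains open.

# Supplementary Material

## A Collapse above the Geometric Mean

*Proof of Theorem 2.1.* The columns span at most $K=N+2$ dimensions, so we may assume $d\le K$. Each head–tail entry of $U_r$ equals
$$u=\big((2^{-r}+N^{-r})/2\big)^{1/r}>2^{-1-1/r},$$
and all other off-diagonal entries vanish. In particular $u\sqrt N>9$.

Let $\mathbf v_1,\mathbf v_2$ be the heads and $\mathbf b$ the sum of the tails. Put $T=\mathbf V\mathbf V^\top-\frac KdI$ and $\Delta=\|T\|_F$. Since $\|\mathbf V^\top\mathbf V\|_F^2=K^2/d+\Delta^2$, minimizing $\ell_r$ is equivalent to minimizing
$$\Psi=\Delta^2-4u\,\mathbf b^\top(\mathbf v_1+\mathbf v_2).$$

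**A competitor.** For $K\ge d$ there are $K$ unit vectors with $T=0$ [15]. Changing their signs preserves $T$, and averaging over random signs shows that some choice has $\|\mathbf b\|^2\ge N$. Now replace both heads by $\mathbf b/\|\mathbf b\|$. Then $T$ is a difference of two positive semidefinite matrices of trace 2, so $\Delta^2\le8$. This gives $\Psi\le8-8u\sqrt N<-64$.

At a minimizer, therefore, $\sigma=u\|\mathbf b\|$ satisfies $\Delta^2<8\sigma-64$. It follows that $\sigma^2-4\Delta^2>(\sigma-16)^2\ge0$, so $\sigma>2\Delta$.

**Optimality of the heads.** The Lagrange condition for head $i$ is $(T+\nu_iI)\mathbf v_i=u\mathbf b$ for some real $\nu_i$. Hence $|\nu_i|\ge\sigma-\Delta>\Delta$. Changing the sign of $\mathbf v_i$ cannot lower $\Psi$, so $\mathbf b^\top\mathbf v_i\ge0$ and
$$\nu_i=u\,\mathbf b^\top\mathbf v_i-\mathbf v_i^\top T\mathbf v_i\ge-\Delta.$$
Thus $\nu_i>\Delta$. On $(\Delta,\infty)$, the function $\nu\mapsto\|u(T+\nu I)^{-1}\mathbf b\|$ is strictly decreasing. It equals 1 at both $\nu_1$ and $\nu_2$, so $\nu_1=\nu_2$ and $\mathbf v_1=\mathbf v_2$. Every example has one relevant head and one irrelevant head, so its margin is zero. ∎

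## B Margins at the Geometric Mean

Identify each label with the set $S$ of examples that carry it. The vectors $\mathbf v_S=\mathbf 1_S/\sqrt{|S|}\in\mathbb R^n$ have Gram matrix $U_0$, so we may compute with them. The input embedding $\mathbf e_{\mathbf x}$ shows that $\gamma(\mathbf x)^{-2}\le a$, as in [1].

**Lemma B.1** ([11, Lemma 1]). *Let $W$ have $h$ columns and let $\theta>0$. There is a diagonal matrix $D$ with diagonal entries in $[0,1]$, at most $h/\theta$ of them different from 1, such that the orthogonal projection onto the column space of $DW$ has all diagonal entries at most $\theta$.*

*Proof of Theorem 2.2, item 1.* Define
$$R_1=2,\qquad Q_k=2s^2R_k/\delta,\qquad R_{k+1}=(4sQ_k)^2.$$
For $\tau\in\{1,2,4,\dots\}$ and $1\le k\le s$, call a label *high* if $a_y\ge\tau/R_k$, *low* if $a_y<\tau/R_{k+1}$, and *middle* otherwise. Let $X_{\tau,k}$ be the set of examples with no middle label. Let $W$ have as its columns the $h_{\tau,k}$ high label embeddings, restricted to $X_{\tau,k}$.

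Apply Lemma B.1 to $W$ with $\theta=Q_k/\tau$, and discard every example whose weight differs from 1. For fixed $k$, the number discarded over all $\tau$ is at most
$$\frac1{Q_k}\sum_\tau\tau h_{\tau,k}=\frac1{Q_k}\sum_y\sum_{\tau\le R_ka_y}\tau\le\frac{2R_kns}{Q_k}=\frac{\delta n}s.$$
So at most $\delta n$ examples are discarded in total.

Fix a remaining example $\mathbf x$ and a label $y\in L_{\mathbf x}$. Choose $\tau$ with $\tau/2<a_y\le\tau$. Then $y$ is high for every $k$. The $s$ middle ranges are disjoint and $\mathbf x$ has at most $s-1$ other labels, so $\mathbf x\in X_{\tau,k}$ for some $k$. With the corresponding weights $D$ and projection $\Pi$, put
$$\phi^{(y)}=\sqrt\tau\,D\Pi\mathbf e_{\mathbf x},$$
extended by zero outside $X_{\tau,k}$. Since $\Pi\succeq0$, all its entries are at most $Q_k/\tau$ in absolute value. Hence $\|\phi^{(y)}\|^2\le Q_k$ and $\|\phi^{(y)}\|_\infty\le Q_k/\sqrt\tau$. Its scores are as follows.

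- Since $D_{\mathbf{xx}}=1$, we have $W^\top\phi^{(y)}=\sqrt\tau\,W^\top\mathbf e_{\mathbf x}$. So high irrelevant labels score zero, high relevant labels score positively, and $y$ scores at least 1.
- Middle labels score zero.
- A low label $y'$ has score at most $\sqrt{a_{y'}}\,Q_k/\sqrt\tau\le1/(4s)$ in absolute value.

The sum $\sum_{y\in L_{\mathbf x}}\phi^{(y)}$ scores relevant labels at least $3/4$ and irrelevant labels at most $1/4$. Its norm is at most $s\sqrt{Q_s}$, so $\gamma(\mathbf x)^{-2}\le4s^2Q_s$.

Put $\Lambda=32s^4/\delta$. Then $\Lambda Q_{k+1}=(\Lambda Q_k)^2$ and $Q_1\le\Lambda$. Therefore $4s^2Q_s\le\Lambda Q_s\le\Lambda^{2^s}$, which is the first claim.

It follows that the fraction of examples with $\gamma^{-2}>u$ is at most $32s^4u^{-2^{-s}}$. Integrating over $0<u\le a$ gives the second claim. ∎

*Proof of items 2 and 3.* Fix integers $h,t\ge1$. For $0\le j\le h$ set
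$$e_j=t2^j+j+4,\qquad N=4^{e_h},\qquad n_j=N4^{-e_j}.$$
Take a block $B$ of $n_0$ examples and partition it successively into cells of sizes $n_1,\dots,n_h=1$. Make every cell a label.

For $\mathbf x\in B$, the set $B\setminus\{\mathbf x\}$ is the disjoint union of the siblings of the cells containing $\mathbf x$. Hence $\mathbf z=\mathbf 1_{B\setminus\{\mathbf x\}}$ is a nonnegative combination of embeddings of labels irrelevant to $\mathbf x$. Its total weight $\sigma$ is the sum of the square roots of the siblings' sizes. Since $e_j-2e_{j-1}=-j-2$,
$$\sqrt{n_0-1}\le\sigma\le\sum_{j=1}^h\frac{n_{j-1}}{\sqrt{n_j}}=\sqrt N\sum_{j=1}^h2^{-j-2}\le\frac{\sqrt N}4.$$

Add disjoint sets $P,Q$ of $N$ further examples each, and the four labels $P\cup B$, $Q\cup B$, $P\cup Q$ and $P$. Then $s=h+2$ and $a=2N$. With $M=N+n_0$,
$$\frac{\mathbf e_{\mathbf x}}{\sqrt M}=\mathbf v_{P\cup B}-\frac{\sqrt N\,\mathbf v_P+\mathbf z}{\sqrt M}=\frac{\mathbf v_{P\cup B}+\mathbf v_{Q\cup B}}2-\frac{\sqrt{N/2}\,\mathbf v_{P\cup Q}+\mathbf z}{\sqrt M}.$$

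In both expressions the relevant labels have total weight 1. In the first, the irrelevant labels have total weight $(\sqrt N+\sigma)/\sqrt M\ge1$. In the second, they have total weight at most $1/\sqrt2+1/4<1$.

A convex combination of the two expressions therefore gives $\mathbf V\mathbf c=\mathbf e_{\mathbf x}/\sqrt M$, where $\mathbf c$ is a probability vector on $L_{\mathbf x}$ minus a probability vector on its complement. For any embedding with Gram matrix $G$, the definition of the margin gives $\gamma(\mathbf x)^2\le\mathbf c^\top G\mathbf c$. If $G$ is entrywise within $\epsilon\ge0$ of $U_0$, then $\|\mathbf c\|_1=2$ yields
$$\gamma(\mathbf x)^2\le1/M+4\epsilon\le2/a+4\epsilon\qquad(\mathbf x\in B). \tag{3}$$

For item 2, take $h=s-2$ and $\epsilon=0$, and let $t$ grow. Since $4^t\le N^{2^{-h}}$,
$$\mathbb E\,\gamma^{-2}\ge\frac{n_0M}{2N+n_0}\ge\frac{n_0}2\ge\frac{N^{1-2^{-h}}}{512}\ge2^{-10}a^{1-2^{-h}}.$$

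For item 3, take $t=1$, so that $N=1024n_0$, and let $h$ grow. Use 2049 disjoint blocks, each with its cell labels. For each block $B$, split the other blocks equally into $P$ and $Q$, and add the four labels above. Still $a=2N$, and (3) now holds for every example. Finally, $s\le h+4\cdot2049$ and $h\le\log_2\log_2a$. ∎

## C The Harmonic Mean and Below

*Proof of Theorem 3.1.* In the notation of (2), let $M_{yy'}=((t_y+t_{y'})/2)^\alpha$, where now $\alpha\le1$. For $r=-\infty$, let $M_{yy'}=\max(a_y,a_{y'})$. In both cases $U_r\circ M=A$ and $M_{yy}=a_y$.

We claim that $\mathbf c^\top M\mathbf c\le0$ whenever $\mathbf 1^\top\mathbf c=0$. For $\alpha=1$ the form vanishes. For $0<\alpha<1$, there is $C_\alpha>0$ with $z^\alpha=C_\alpha\int_0^\infty(1-e^{-zu})u^{-1-\alpha}du$, so
$$\mathbf c^\top M\mathbf c=-C_\alpha\int_0^\infty\Big(\sum_yc_ye^{-t_yu/2}\Big)^2u^{-1-\alpha}\,du\le0.$$
The case $r=-\infty$ follows by a limit.

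Let $\Sigma=U_r+\eta I$, so that $\Sigma\circ M=A+\eta Z$. Fiedler's inequality [10] states that $\Sigma\circ\Sigma^{-1}\succeq I$ for every real positive definite $\Sigma$. The rows of $\Sigma\circ\Sigma^{-1}$ sum to 1. Thus $\Sigma\circ\Sigma^{-1}-I$ is a sum of matrices $\mathbf c\mathbf c^\top$ with $\mathbf 1^\top\mathbf c=0$, and the claim gives
$$\operatorname{tr}\big(\Sigma^{-1}(A+\eta Z)\big)=\langle\Sigma\circ\Sigma^{-1},M\rangle\le\operatorname{tr}M=\operatorname{tr}Z.$$

Now $(\Sigma^{-1})_{yy}\ge1/\Sigma_{yy}=1/(1+\eta)$, strictly if row $y$ has a nonzero off-diagonal entry. Therefore
$$nE_\eta(U_r)\le\sum_ya_y\big(1-\eta(\Sigma^{-1})_{yy}\big)\le\frac{n\bar s}{1+\eta}.$$
This proves item 2. Letting $\eta\downarrow0$ gives the inequality in item 1.

If $A\succ0$, then $G=U_{-1}$ is the entrywise product of $A$ and a positive semidefinite matrix with positive diagonal. So $G\succ0$, and $2A=ZG+GZ$ gives $\operatorname{tr}(G^{-1}A)=\operatorname{tr}Z$.

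For item 3, every attainable pair of conditional frequencies occurs on a dataset with two labels. Let $g$ be its target entry. If $|g|<1$, then
$$nE=\frac{a_1+a_2-2A_{12}g}{1-g^2}.$$
This is at most $a_1+a_2$ exactly when $0\le g\le2A_{12}/(a_1+a_2)$. If $g=-1$, the cost is infinite. If $g=1$, it is finite only when the two labels coincide, and then the harmonic mean is 1. ∎

## D The Intermediate Means

**Lemma D.1.** *Let $\beta>0$, let $t_1,\dots,t_m\in(0,\tau]$, and put $H=[k_\beta(t_i,t_j)]$.*

1. *For distinct points, $\Phi_\beta(\mathbf t):=\mathbf 1^\top H^{-1}\mathbf 1$ tends to $B_\beta(m)$ as $\mathbf t\to\mathbf 1$.*
2. *For all $\mathbf c$, we have $(\mathbf 1^\top\mathbf c)^2\le B_\beta(m)\,\tau^\beta\,\mathbf c^\top H\mathbf c$.*
3. *For all $\mathbf c$ and all integers $q\ge1$,*
$$|\mathbf 1^\top\mathbf c|\le\big(B_\beta(q)\,\tau^\beta\,\mathbf c^\top H\mathbf c\big)^{1/2}+4^\beta(2/3)^q\|\mathbf c\|_1.$$

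*Proof.* Write $(1-z)^{-\beta}=\sum_{j\ge0}b_jz^j$. Then $b_j>0$ and $\sum_{j<m}b_j=B_\beta(m)$. Substitute
$$z_i=\frac{1-t_i}{1+t_i},\qquad\tilde c_i=c_i(1+z_i)^\beta,\qquad g(z)=(1+z)^{-\beta}.$$
Since $(t_i+t_l)/2=(1-z_iz_l)/((1+z_i)(1+z_l))$,
$$\mathbf 1^\top\mathbf c=\sum_i\tilde c_ig(z_i),\qquad\mathbf c^\top H\mathbf c=\sum_{j\ge0}b_j\Big(\sum_i\tilde c_iz_i^j\Big)^2. \tag{4}$$

**Item 1.** We have $\Phi_\beta=\mathbf g^\top\tilde H^{-1}\mathbf g$, with $\mathbf g=(g(z_i))$ and $\tilde H=[(1-z_iz_l)^{-\beta}]$. This expression is unchanged if the $m$ point evaluations are replaced by divided differences of orders $0,\dots,m-1$. As $\mathbf z\to0$, these converge to Taylor coefficients. The matrix then tends to $\operatorname{diag}(b_j)_{j<m}$ and the vector to $((-1)^jb_j)_{j<m}$. So $\Phi_\beta\to\sum_{j<m}b_j$.

**Item 2.** Merging equal points, assume $t_1<\dots<t_m$. By Cauchy–Schwarz, it suffices to prove $\Phi_\beta(\mathbf t)\le B_\beta(m)t_m^\beta$. Put $\mathbf w=H^{-1}\mathbf 1$ and $f(t)=\sum_jw_jk_\beta(t,t_j)$. Then $f(t_i)=1$ and
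$$\partial\Phi_\beta/\partial t_i=-2w_if'(t_i).$$

We use two forms of Descartes' rule [16]. An exponential sum has at most as many real zeros as its coefficient sequence has sign changes. A Laplace transform has at most as many zeros in its interval of convergence, counted with multiplicity, as its integrand has sign changes. By (1), the number of positive zeros of $f'$ is therefore at most the number of sign changes of $\mathbf w$, which is at most $m-1$.

Rolle's theorem gives a zero of $f'$ in each interval $(t_i,t_{i+1})$. These zeros must be simple, there are no others, and $\mathbf w$ strictly alternates in sign. The values $f'(t_i)$ also strictly alternate. So all partial derivatives of $\Phi_\beta$ have the same sign. Since $\Phi_\beta$ is positive and homogeneous of degree $\beta$, Euler's identity shows that this sign is positive.

Thus $\Phi_\beta$ is nondecreasing along the segment from $\mathbf t$ to $t_m\mathbf 1$. By item 1 and homogeneity, its limit there is $B_\beta(m)t_m^\beta$.

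**Item 3.** By homogeneity take $\tau=1$, so $z_i\in[0,1)$. Let $p$ be the sum of the terms with $j<q$ in
$$g(z)=2^{-\beta}\sum_{j\ge0}b_j\Big(\frac{1-z}2\Big)^j.$$
On $[0,1)$,
$$(1+z)^\beta|g(z)-p(z)|\le\sum_{j\ge q}b_j2^{-j}\le(2/3)^q\sum_{j\ge0}b_j(3/4)^j=4^\beta(2/3)^q.$$
All contributions to the coefficient of $z^l$ in the series for $g$ have sign $(-1)^l$. Hence the coefficients of $p$ satisfy $|p_l|\le b_l$, and they vanish for $l\ge q$. By (4) and Cauchy–Schwarz, $|\sum_i\tilde c_ip(z_i)|^2\le B_\beta(q)\,\mathbf c^\top H\mathbf c$. Adding the error from $g-p$ proves the claim. ∎

*Proof of Theorem 3.2.* Put $\beta=\alpha-1>0$. For $\theta>0$, let $G^{(\theta)}=A\circ[k_\theta(t_y,t_{y'})]$, so that $U_r=G^{(\alpha)}$. Note that
$$\mathbf w^\top G^{(\theta)}\mathbf w=\sum_{\mathbf x}\sum_{y,y'\in L_{\mathbf x}}w_yw_{y'}k_\theta(t_y,t_{y'}),\qquad\mathbf w^\top A\mathbf w=\sum_{\mathbf x}\Big(\sum_{y\in L_{\mathbf x}}w_y\Big)^2. \tag{5}$$

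**Item 1.** Order the labels so that $a_1\le\dots\le a_K$. Let $\Sigma=U_r+\eta I$ and $T=\operatorname{diag}(t_y)$. Then
$$\tfrac12(T\Sigma+\Sigma T)=G^{(\beta)}+\eta T.$$

Apply Gram–Schmidt to the standard basis in the inner product given by $\Sigma$. This yields orthonormal vectors $\mathbf w_k$ supported on the first $k$ labels, with $\Sigma^{-1}=\sum_k\mathbf w_k\mathbf w_k^\top$. The vector $(T-t_kI)\mathbf w_k$ is supported on the first $k-1$ labels, so it is $\Sigma$-orthogonal to $\mathbf w_k$. Hence
$$\mathbf w_k^\top G^{(\beta)}\mathbf w_k\le\mathbf w_k^\top\Sigma T\mathbf w_k=t_k.$$

Apply Lemma D.1(2) with $\tau=t_k$ to each example in (5). This gives
$$\mathbf w_k^\top A\mathbf w_k\le B_\beta(s)\,t_k^{\beta+1}=B_\beta(s)\,a_k.$$
Summing over $k$ and letting $\eta\downarrow0$ gives $E(U_r)\le\bar sB_\beta(s)$. Finally,
$$sB_{\alpha-1}(s)=\frac{s\alpha}{s-1+\alpha}B_\alpha(s)\le\alpha B_\alpha(s).$$

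**Item 2.** Arrange $s^2$ labels in a square grid. For each column, create $N$ examples whose label set is that column. For row $i$, create $i-1$ examples whose label set is that row. Labels in row $i$ then have frequency $N+i-1$. Put $t_i=(N+i-1)^{|r|}$ and $H=[k_\alpha(t_i,t_l)]$.

Fix column $j$. Let $\mathbf u=H^{-1}\mathbf 1$, $\mathbf z=\mathbf e_j-\mathbf 1/s$ and $\mathbf c=\mathbf u\otimes\mathbf z$. The row examples contribute zero to (5), so
$$\mathbf c^\top U_r\mathbf c=N(1-1/s)\Phi_\alpha(\mathbf t).$$
If $\mathbf V^\top\phi$ is the indicator of column $j$, then $\phi^\top\mathbf V\mathbf c=(1-1/s)\Phi_\alpha(\mathbf t)$. Cauchy–Schwarz gives
$$\|\phi\|^2\ge(1-1/s)\,\Phi_\alpha(\mathbf t)/N=(1-1/s)\,\Phi_\alpha(\mathbf t/N^{|r|}).$$
As $N\to\infty$, this tends to $(1-1/s)B_\alpha(s)$ by Lemma D.1(1). The fraction of column examples tends to 1.

**Item 3.** Let $\eta\le1$, and repeat the proof of item 1 using Lemma D.1(3). Since $\eta\|\mathbf w_k\|^2\le1$,
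$$\sum_{\mathbf x}\Big(\sum_{y\in L_{\mathbf x}}|w_{k,y}|\Big)^2\le s\sum_{y\le k}a_yw_{k,y}^2\le sa_k/\eta.$$
Therefore
$$E_\eta(U_r)\le2\bar s\big(B_\beta(q)+16^\beta(4/9)^qs/\eta\big).$$
Taking $q=\lceil\log_2(2s/\eta)\rceil$ gives $E_\eta=O_r(\bar s\log^\beta(2s/\eta))$.

Now set $\eta=\kappa(\delta/s)^2$. For a small enough $\kappa=\kappa(r)>0$, this bound implies $\eta E_\eta/\delta\le1/9$. By Markov's inequality, all but a $\delta$ fraction of examples have ridge objective at most $E_\eta/\delta$. For each of them, the minimizing $\phi$ has every score error at most $1/3$, and $\|\phi\|^2\le E_\eta/\delta$. So $\gamma(\mathbf x)^{-2}\le9E_\eta/\delta$, as required. ∎

## E Existence of Low-Dimensional Classifiers

Call an $m\times K$ matrix *Gaussian* if its entries are independent $\mathcal N(0,1/m)$ variables. We use two known facts.

**Fact 1.** Let $\Pi_j$ be independent Gaussian matrices with $m_j\ge\log K$ rows. For fixed vectors $\mathbf p_j,\mathbf q_j$, with probability at least $1-K^{-40}$,
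$$\Big|\sum_j\big(\langle\Pi_j\mathbf p_j,\Pi_j\mathbf q_j\rangle-\langle\mathbf p_j,\mathbf q_j\rangle\big)\Big|\le C_0\,\nu,\qquad\nu^2=\log K\sum_j\frac{\|\mathbf p_j\|^2\|\mathbf q_j\|^2}{m_j},$$
where $C_0$ is absolute. This is Bernstein's inequality [17, Theorem 2.8.1], since each row contributes a centered term of subexponential norm $O(\|\mathbf p_j\|\|\mathbf q_j\|/m_j)$.

**Fact 2** ([12, Theorem 1], with identity covariance). For absolute constants $c_1,c_2>0$, a Gaussian $\Pi$ satisfies, with probability at least $1-c_1e^{-c_2m}$,
$$\|\mathbf c\|\le4\|\Pi\mathbf c\|+36\sqrt{(\log K)/m}\,\|\mathbf c\|_1\quad\text{for all }\mathbf c.$$

*Proof of Theorem 3.3.* Put $\eta=\epsilon/100$, $\Sigma=G+\eta I$ and $q(\mathbf y)=\mathbf y^\top\Sigma^{-1}\mathbf y$. Then $q(\mathbf y)\le s/\eta$ and $\mathbb E\,q(\mathbf y(\mathbf x))\le E(G)$. Also $E(G)\ge1$, since every example needs score 1 against some unit vector.

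If $\epsilon\le1/K$, take $d=K$ and Gram matrix $\Sigma/(1+\eta)$. Realizing the scores $0.9\mathbf y$ costs $0.81(1+\eta)q(\mathbf y)\le q(\mathbf y)$, and all claims follow. From now on assume $\epsilon>1/K$.

**Construction.** We project each spectral scale of $\Sigma$ separately. Let $P_0$ be its spectral projection for $(\frac12,\infty)$. For $1\le j\le J=\lceil\log_2(1/\eta)\rceil$, let $P_j$ be its spectral projection for $(2^{-j-1},2^{-j}]$. Set
$$W_j=\Sigma^{1/2}P_j,\qquad\psi_j=\Sigma^{-1/2}P_j\mathbf y.$$
The columns of $W_j$ have squared norm at most $2^{1-j}$, and $\|\psi_j\|^2\le2^{j+1}\|P_j\mathbf y\|^2$. Moreover,
$$\sum_jW_j^\top W_j=\Sigma,\qquad\sum_jW_j^\top\psi_j=\mathbf y,\qquad\sum_j\|\psi_j\|^2=q(\mathbf y).$$

For a large absolute constant $C$, take independent Gaussian matrices $\Pi_j$ with $\lceil C(s+2^{-j}\epsilon^{-2})\log K\rceil$ rows, and $\Pi_*$ with $\lceil Cs\log K\rceil$ rows. Stack the blocks $\Pi_jW_j$ and $\sqrt\eta\,\Pi_*$ to form $\tilde{\mathbf V}$. The total number of rows satisfies item 1.

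**Inner products.** For two columns of $\tilde{\mathbf V}$, Fact 1 applies with $\nu^2\le9\epsilon^2/C$. So with probability at least $0.99$, the matrix $\tilde{\mathbf V}^\top\tilde{\mathbf V}$ is entrywise within $\eta$ of $G+2\eta I$.

**Most training examples.** Let $\tilde\phi_{\mathbf y}$ stack the vectors $\Pi_j\psi_j$, with zero in the last block. For each of its scores, Fact 1 applies with
$$\nu^2\le\frac{4\sum_j\|P_j\mathbf y\|^2}{Cs}\le\frac4C.$$
For its squared norm, Fact 1 applies with $\nu^2\le q(\mathbf y)^2/C$. Call $\mathbf y$ *good* if
$$\|\tilde{\mathbf V}^\top\tilde\phi_{\mathbf y}-\mathbf y\|_\infty\le0.1\quad\text{and}\quad\|\tilde\phi_{\mathbf y}\|^2\le1.1\,q(\mathbf y).$$
Each fixed $\mathbf y$ is good with probability at least $1-K^{-30}$. By Markov's inequality, with probability at least $1/2$, at most a $2K^{-30}$ fraction of training examples are not good.

**All remaining label vectors.** By Fact 2, with probability at least $0.99$, all label vectors $\mathbf y$ with at most $s$ ones and all $\mathbf c$ satisfy
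$$\mathbf y^\top\mathbf c\le\sqrt s\,\|\mathbf c\|\le4\sqrt s\,\|\Pi_*\mathbf c\|+0.1\|\mathbf c\|_1.$$
The right side is the support function of the compact convex set
$$\{\Pi_*^\top\mathbf u+\mathbf e:\ \|\mathbf u\|\le4\sqrt s,\ \|\mathbf e\|_\infty\le0.1\}.$$
So this set contains $\mathbf y$. Whenever $\mathbf y$ is not good, redefine $\tilde\phi_{\mathbf y}$ to be the corresponding $\mathbf u/\sqrt\eta$ in the last block and zero elsewhere. Its score errors are at most $0.1$, and its squared norm is at most $16s/\eta\le1600K^2$.

**Normalization.** Fix an outcome on which all three events hold. Then
$$\mathbb E\|\tilde\phi_{\mathbf y(\mathbf x)}\|^2\le1.1\,E(G)+3200K^{-28}\le1.11\,E(G).$$
Normalize the columns of $\tilde{\mathbf V}$ to obtain $\mathbf V$, and set $\phi_{\mathbf y}=0.9\,\tilde\phi_{\mathbf y}$. The squared column norms were in $[1+\eta,1+3\eta]$, so the Gram error is at most $4\eta\le\epsilon$. Relevant scores are at least $0.81/\sqrt{1+3\eta}\ge\frac23$, and irrelevant scores are at most $0.09$. Every squared norm is $O(s/\epsilon)$, and their training average is at most $0.81\cdot1.11\,E(G)\le E(G)$. ∎
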